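# The Cost of Minimality in the Duty to Warn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao suggested four ways to add a minimality condition to their duty to warn modality and treated all four as abbreviations. We determine what these abbreviations cost when the finite set of agents is part of the input. Satisfiability is EXPTIME-complete with or without the first three. The fourth makes it NEXPTIME-complete if the coalitions it may blame together contain at most one agent, and 2EXPTIME-complete otherwise. With two blamed individuals, the smallest game satisfying a formula can be doubly exponential.

**Keywords:** epistemic logic; blameworthiness; minimality; complexity

## 1 Introduction

On July 14, 1980, the Supreme Court of California decided *Thompson v. County of Alameda*. A juvenile in the county's custody had said that, if released, he would kill a young child in his neighborhood. The county sent him home on leave and warned nobody. Within a day he killed the Thompsons' five-year-old son. The parents argued that a warning should have gone to the police, to the families nearby, or to the offender's mother. The court ruled for the county, stressing that the threat had no identifiable target.

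Naumov and Tao (2020) formalized the duty to warn by a modality $\mathsf B^D_C\varphi$, which holds if $\varphi$ happened although coalition $C$ knew a way for coalition $D$ to prevent it. This modality names the coalition to be warned, which is what the Thompson case left in dispute. It also passes the blame to every superset of $C$. Naumov and Tao list four refinements, $[1]$ to $[4]$, that require minimality. Only the last of them leaves $D$ unnamed. Formula $[4]_C\varphi$ says that $\varphi$ happened and that, for some minimal coalition able to prevent $\varphi$, coalition $C$ knew how it could do so and no proper part of $C$ did. Since all four refinements are definable, they are left out of the logical system.

In this paper we show how far minimality can be added at no cost. Let $\mathcal C$ be a finite family of coalitions allowed as subscripts of $[4]$, with all other modalities unrestricted. If the finite set of agents is part of the input, then satisfiability has the following complexity (Theorem 5.6).

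| Subscripts of $[4]$ | Complexity |
|---|---|
| $\mathcal C$ is empty | EXPTIME-complete |
| $\mathcal C$ is nonempty and $\bigcup\mathcal C$ has at most one agent | NEXPTIME-complete |
| $\bigcup\mathcal C$ has at least two agents | 2EXPTIME-complete |

We also construct formulae of polynomial length, with only two distinct $[4]$-subformulae, that need doubly exponentially many initial states. Removing $[4]$ from them takes exponentially many subformulae, even with auxiliary variables (Theorem 5.7). The growing number of agents is essential, because for a fixed finite set of agents the whole language is in EXPTIME.

The lower bounds come from indirect reference. A short formula names few coalitions, but with $[4]$ it can speak about a coalition *described by propositional variables*. The coalitions that an agent knows how to instruct then form a table of exponential size. One agent can hold such a table, and two agents can pass tables back and forth.

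The basic modality builds on second-order know-how (Naumov and Tao 2018a) and on blameworthiness under imperfect information (Naumov and Tao 2018b). We know of no earlier complexity bound for it. Ågotnes and Alechina (2019) classified satisfiability for coalition logics with group knowledge, and Wang and de Haan (2026) settled model checking for distributed know-how. The results closest to ours point in the opposite direction. Quantified Coalition Logic is exponentially more succinct than coalition logic, but its satisfiability problem is no harder (Ågotnes, van der Hoek, and Wooldridge 2008). ATL remains in EXPTIME when the agents are part of the input (Walther, Lutz, Wolter, and Wooldridge 2006).

Section 2 fixes the language and its semantics. Section 3 gives the examples of formulae on which the reductions rest. Sections 4 and 5 prove the upper and the lower bounds, and Section 6 concludes.

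## 2 Syntax and Semantics

Let $\mathcal A$ be a finite nonempty set of agents. Its subsets are called coalitions. We omit the braces around singletons and write $C-a$ for $C\setminus\{a\}$. Formulae are given by the grammar
$$\varphi := p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid\mathsf B^D_C\varphi\mid[1]^D_C\varphi\mid[2]^D_C\varphi\mid[3]^D_C\varphi\mid[4]_C\varphi .$$
The other Boolean connectives are abbreviations, and $\overline{\mathsf K}_C$ stands for $\neg\mathsf K_C\neg$. The next two definitions are from Naumov and Tao (2020).

**Definition 2.1.** A game consists of

1. a set $I$ of initial states, with an equivalence relation $\sim_a$ for each agent $a$,
2. a nonempty set $\Delta$ of actions and a set $\Omega$ of outcomes,
3. a set of plays $P\subseteq I\times\Delta^{\mathcal A}\times\Omega$ such that every pair in $I\times\Delta^{\mathcal A}$ extends to a play,
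4. a set $\pi(p)\subseteq P$ for each propositional variable $p$.

Relation $\sim_C$ is the intersection of the relations $\sim_a$ for $a\in C$. In particular, $\sim_\varnothing$ is universal. Notation $s=_D\delta$ means that $s$ and $\delta$ agree on $D$.

**Definition 2.2.** A play $(\alpha,\delta,\omega)$ satisfies $p$ if it belongs to $\pi(p)$. The Boolean clauses are classical. The play satisfies

1. $\mathsf K_C\varphi$ if $\varphi$ holds at all plays $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$,
2. $\mathsf B^D_C\varphi$ if it satisfies $\varphi$ and, for some $s\in\Delta^D$, formula $\varphi$ fails at all plays $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$.

The minimality modalities have the following meaning:
$$\begin{aligned}
[1]^D_C\varphi&\equiv\mathsf B^D_C\varphi\wedge\neg\textstyle\bigvee_{E\subsetneq C}\mathsf B^D_E\varphi,\\
[2]^D_C\varphi&\equiv\mathsf B^D_C\varphi\wedge\neg\textstyle\bigvee_{E\subsetneq C}\bigvee_{F\subseteq\mathcal A}\mathsf B^F_E\varphi,\\
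[3]^D_C\varphi&\equiv[1]^D_C\varphi\wedge\neg\textstyle\bigvee_{E\subseteq\mathcal A}\bigvee_{F\subsetneq D}\mathsf B^F_E\varphi,\\
[4]_C\varphi&\equiv\textstyle\bigvee_{D\subseteq\mathcal A}[3]^D_C\varphi .
\end{aligned}$$

It is convenient to use second-order know-how, "$C$ knows how $D$ can achieve $\varphi$". Let $\mathsf H^D_C\varphi$ abbreviate $\mathsf K_C\varphi\vee\overline{\mathsf K}_C\mathsf B^D_C\neg\varphi$.

**Lemma 2.3.** *A play with initial state $\alpha$ satisfies $\mathsf H^D_C\varphi$ iff, for some $s\in\Delta^D$, formula $\varphi$ holds at all plays $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$.*

*Proof.* $(\Rightarrow)$ If the first disjunct holds, any $s$ works. If the second holds, take the profile given by modality $\mathsf B$.

$(\Leftarrow)$ If $\mathsf K_C\varphi$ fails, then $\varphi$ fails at a play that starts in the $\sim_C$-class of $\alpha$. Profile $s$ shows that this play satisfies $\mathsf B^D_C\neg\varphi$. ∎

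Thus, $\mathsf H^D_C\varphi$ is monotone in $C$ and $D$ and depends only on the $\sim_C$-class of the initial state. For a formula $\psi$ that depends only on the initial state, we write $\alpha\Vdash\psi$. Lemma 2.3 and monotonicity give
$$\begin{aligned}
\mathsf K_C\varphi&\equiv\mathsf H^\varnothing_C\varphi,\\
\mathsf B^D_C\varphi&\equiv\varphi\wedge\mathsf H^D_C\neg\varphi,\\
[1]^D_C\varphi&\equiv\mathsf B^D_C\varphi\wedge\textstyle\bigwedge_{c\in C}\neg\mathsf H^D_{C-c}\neg\varphi,\\
[2]^D_C\varphi&\equiv\mathsf B^D_C\varphi\wedge\textstyle\bigwedge_{c\in C}\neg\mathsf H^{\mathcal A}_{C-c}\neg\varphi,\\
[3]^D_C\varphi&\equiv[1]^D_C\varphi\wedge\textstyle\bigwedge_{a\in D}\neg\mathsf H^{D-a}_{\mathcal A}\neg\varphi .
\end{aligned}\tag{1}$$
With the definition of $[4]$, these equivalences turn each modality applied to $\varphi$ into a Boolean combination of $\varphi$ and atoms $\mathsf H^F_E\varphi$ or $\mathsf H^F_E\neg\varphi$. We call this combination the *expansion* of the modal formula.

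**Definition 2.4.** Let $\mathcal C$ be a finite family of finite sets of agents. An instance of $\mathrm{SAT}(\mathcal C)$ is a finite set $\mathcal A\supseteq\bigcup\mathcal C$ and a formula over $\mathcal A$ in which every subscript of $[4]$ belongs to $\mathcal C$. Sets are written as lists. The question is whether some play of some game satisfies the formula.

Our arguments are semantic and do not use the completeness theorem of Naumov and Tao (2020). As stated in the arXiv version, that theorem needs a correction. Formula $\neg\mathsf B^a_a\top$, an axiom in Naumov and Tao (2018b), is valid by item 3 of Definition 2.1. It is not derivable in the 2020 system, which remains sound when some profiles have no outcome. In such a structure $\mathsf B^a_a\top$ holds if some action of $a$ occurs in no play.

## 3 Examples of Formulae

Here we build the formulae used in Section 5 and show what they imply in an arbitrary game. We treat three settings together. Each of them fixes coalitions $U_1$ and $U_2$.

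- **Setting I.** $U_1=U_2=C$, where $|C|\le1$. The only subscript of $[4]$ will be $C$.
- **Setting II.** $U_j=\{u_j\}$, where $u_1\ne u_2$. The subscripts will be $\{u_1\}$ and $\{u_2\}$.
- **Setting III.** $U_j=C-u_{3-j}$, where $u_1,u_2\in C$ are distinct. The only subscript will be $C$.

We use variables $g_1,g_2$ for two goals, and variables $z_a,q_a$ for each agent $a$. At a given play, let $Z=\{a\mid z_a\text{ is true}\}$ and $Q=\{a\mid q_a\text{ is true}\}$. We call $Z$ the set of *volunteers* and $Q$ the *marked* coalition. Inside formulae, $Z\subseteq Q$ and $Z\subsetneq Q$ denote the corresponding propositional formulae. Let
$$\mathsf{Ctrl}=\textstyle\bigwedge_{a\in\mathcal A}(\mathsf H^a_\varnothing z_a\wedge\mathsf H^a_\varnothing\neg z_a).$$
If $\mathsf{Ctrl}$ holds at one play, then each agent has an action to *volunteer* and an action to *abstain*, and both work in every initial state.

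**Lemma 3.1.** *If $\alpha\Vdash\mathsf{Ctrl}\wedge\mathsf H^F_{\mathcal A}\chi$, then some play with initial state $\alpha$ satisfies $\chi$ and has $Z\subseteq F$.*

*Proof.* Let $F$ use the profile from Lemma 2.3 and let all other agents abstain. A play with this complete profile exists by Definition 2.1. ∎

The next formula guarantees that $U_j$ knows how the marked coalition can achieve $g_j$, without naming that coalition. In Settings I and II, let
$$\mathsf{Call}_j=\overline{\mathsf K}_{\mathcal A}[4]_{U_j}\neg g_j\wedge\textstyle\bigwedge_{a\in\mathcal A}\big(\neg q_a\to\mathsf H^a_{\mathcal A}g_j\wedge\neg\mathsf H^a_{U_j}g_j\big).$$
In Setting III, put $v=u_{3-j}$ and let $\mathsf{Call}_j$ be the conjunction of

- (a) $\bigwedge_{a\in\mathcal A}(\mathsf K_vq_a\vee\mathsf K_v\neg q_a)$,
- (b) $\mathsf K_C(\neg g_j\leftrightarrow Z\subsetneq Q)$,
- (c) $\bigwedge_{c\in U_j}\overline{\mathsf K}_{C-c}\mathsf K_{\mathcal A}(Z\subseteq Q\to\neg g_j)$,
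- (d) $\overline{\mathsf K}_{\mathcal A}(\neg g_j\wedge\neg[4]_C\neg g_j)$.

**Lemma 3.2.** *If a play with initial state $\alpha$ and marked coalition $Q$ satisfies $\mathsf{Ctrl}\wedge\mathsf{Call}_j$, then $\alpha\Vdash\mathsf H^Q_{U_j}g_j$.*

*Proof.* **Settings I and II.** By the first conjunct, there is a coalition $D$ such that $\alpha\Vdash\mathsf H^D_{U_j}g_j$ and $\alpha\nVdash\mathsf H^F_{\mathcal A}g_j$ for all $F\subsetneq D$. Suppose that $a\in D\setminus Q$. Then $\alpha\Vdash\mathsf H^a_{\mathcal A}g_j$, so $D=\{a\}$. This contradicts $\alpha\nVdash\mathsf H^a_{U_j}g_j$. Hence $D\subseteq Q$, and monotonicity applies.

**Setting III.** Every coalition indexing a knowledge modality in (b)–(d) contains $v$. By (a), all plays considered below therefore have the same marked coalition $Q$. We make three observations.

First, $\alpha\Vdash\mathsf H^Q_Cg_j$ by (b), because all members of $Q$ can volunteer.

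Second, $\alpha\nVdash\mathsf H^F_{\mathcal A}g_j$ for each $F\subsetneq Q$. Otherwise, Lemma 3.1 gives a play at $\alpha$ with $g_j$ true and $Z\subsetneq Q$, contrary to (b).

Third, $\alpha\nVdash\mathsf H^Q_{C-c}g_j$ for each $c\in U_j$. Otherwise, $\mathsf H^Q_{\mathcal A}g_j$ holds in the state provided by (c). Lemma 3.1 then gives a play at that state with $g_j$ true and $Z\subseteq Q$, contrary to (c).

By (d), formula $[3]^Q_C\neg g_j$ fails at a play that satisfies $\neg g_j$ and starts in the $\sim_{\mathcal A}$-class of $\alpha$. By (1) and the three observations, the only conjunct of its expansion that can fail is the one for $C-v=U_j$. Therefore, $\alpha\Vdash\mathsf H^Q_{U_j}g_j$. ∎

We now use this formula to store tables. Fix $n,\ell\ge1$. A *word* is a string $y\in\{0,1\}^{n+\ell}$. Its first $n$ bits are its *address* and the rest is its *content*. A set of words is *total* if every address occurs in it.

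Assume that $\mathcal A$ contains distinct agents $a_{j,i,b}\notin U_1\cup U_2$ for $j\in\{1,2\}$, $1\le i\le n+\ell$, and $b\in\{0,1\}$. We denote their variables by $z_{j,i,b}$ and $q_{j,i,b}$. Let
$$D_j(y)=\{a_{j,i,y_i}\mid 1\le i\le n+\ell\},\qquad Y_j(\alpha)=\{y\mid\alpha\Vdash\mathsf H^{D_j(y)}_{U_j}g_j\}.$$
The table $Y_j(\alpha)$ depends only on the $\sim_{U_j}$-class of $\alpha$.

Let $\mathsf{Word}_j$ be the conjunction of $q_{j,i,0}\leftrightarrow\neg q_{j,i,1}$ for all $i$, of $q_{j,i,1}\leftrightarrow z_{j,i,1}$ for $i\le n$, and of $\neg q_a$ for each agent $a$ not of the form $a_{j,i,b}$. It says that $Q=D_j(y)$ for a word $y$ whose address is spelled by $z_{j,1,1},\dots,z_{j,n,1}$.

Let $R$ be a binary relation on words, given by a propositional formula $\rho_R$ in which $z_{j,i,1}$ stands for bit $i$ of argument $j$. Define
$$\begin{aligned}
\mathsf{Store}_j&=\neg\mathsf H^{\mathcal A}_{U_j}\neg(\mathsf{Word}_j\wedge\mathsf{Call}_j),\\
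\mathsf{Link}(R)&=\mathsf K_{\mathcal A}\Big(g_1\wedge g_2\wedge\textstyle\bigwedge_{j,i}\neg(z_{j,i,0}\wedge z_{j,i,1})\to\rho_R\wedge\bigwedge_{j,i}(z_{j,i,0}\vee z_{j,i,1})\Big),\\
\mathsf{Edge}(R)&=\mathsf{Ctrl}\wedge\mathsf{Store}_1\wedge\mathsf{Store}_2\wedge\mathsf{Link}(R).
\end{aligned}$$
The abbreviation $\mathsf H$ is nested at most twice, so $\mathsf{Edge}(R)$ has length polynomial in $|\mathcal A|$ and $|\rho_R|$.

**Lemma 3.3.** *If $\alpha\Vdash\mathsf{Edge}(R)$, then $Y_1(\alpha)$ and $Y_2(\alpha)$ are total and $Y_1(\alpha)\times Y_2(\alpha)\subseteq R$.*

*Proof.* Consider an address $x$. By $\mathsf{Ctrl}$, some complete profile makes $z_{j,1,1},\dots,z_{j,n,1}$ spell $x$. By $\mathsf{Store}_j$, a play with this profile and an initial state $\alpha'\sim_{U_j}\alpha$ satisfies $\mathsf{Word}_j\wedge\mathsf{Call}_j$. Its marked coalition is $D_j(y)$ for a word $y$ with address $x$. By Lemma 3.2, $y\in Y_j(\alpha')=Y_j(\alpha)$.

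Next, let $y\in Y_1(\alpha)$, $y'\in Y_2(\alpha)$, and $F=D_1(y)\cup D_2(y')$. This union is disjoint, so the two profiles combine and $\alpha\Vdash\mathsf H^F_{\mathcal A}(g_1\wedge g_2)$. By Lemma 3.1, some play at $\alpha$ satisfies $g_1\wedge g_2$ and has $Z\subseteq F$. The premise of $\mathsf{Link}(R)$ holds at this play. Its conclusion gives first $Z=F$ and then $(y,y')\in R$. ∎

## 4 Upper Bounds

We use type elimination in the style of Pratt (1979). To turn the surviving types into a game, we borrow from Naumov and Tao (2020) the idea that an action must carry a key known only to the appropriate coalition. We split each key into additive shares. Balbiani and van Ditmarsch (2024) use a related device for distributed knowledge.

Fix a formula $\varphi_0$ with $m$ distinct subformulae. Let $\Sigma$ consist of these subformulae and their negations. Let $\Theta$ be the set of triples $(E,F,\chi)$ such that $\mathsf H^F_E\chi$ is an atom in the expansion of a modal subformula. Let $\Theta_0\subseteq\Theta$ consist of the triples contributed by modalities other than $[4]$. Then
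$$|\Theta_0|\le m(2|\mathcal A|+1),\qquad|\Theta|\le m\,4^{|\mathcal A|}.\tag{2}$$

**Definition 4.1.** A *node* is a pair $w=(X_w,T_w)$, where $X_w\subseteq\Sigma$ and $T_w\subseteq\Theta$, such that

1. membership in $X_w$ respects $\neg$ and $\to$ on $\Sigma$,
2. a modal formula of $\Sigma$ is in $X_w$ iff its expansion is true when its argument is evaluated by $X_w$ and the atoms by $T_w$,
3. if $(E,\varnothing,\chi)\in T_w$, then $\chi\in X_w$.

We write $w\approx_Cw'$ if $T_w$ and $T_{w'}$ contain the same triples $(E,F,\chi)$ with $E\subseteq C$. A *$(C,D)$-plan* at $w$ is a set of triples $(E_i,F_i,\chi_i)\in T_w$ in which $E_i\subseteq C$ and the sets $F_i$ are nonempty, pairwise disjoint subsets of $D$. A node $w'$ *obeys* the plan if all formulae $\chi_i$ belong to $X_{w'}$.

**Definition 4.2.** A set $S$ of nodes is a *certificate* if

1. any two nodes of $S$ are $\approx_\varnothing$-equivalent,
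2. each $(\mathcal A,\mathcal A)$-plan at a node $w\in S$ is obeyed by some $w'\in S$ with $w'\approx_{\mathcal A}w$,
3. if $w\in S$ and $(C,D,\chi)\in\Theta\setminus T_w$, then each $(C,D)$-plan at $w$ is obeyed by some $w'\in S$ with $w'\approx_Cw$ and $\chi\notin X_{w'}$,
4. $\varphi_0\in X_w$ for some $w\in S$.

**Lemma 4.3.** *If $\varphi_0$ is satisfiable, then it has a certificate.*

*Proof.* Take a game in which $\varphi_0$ holds at some play. The formulae of $\Sigma$ and the atoms that are true at a play form a node. Let $S$ be the set of these nodes. Item 4 is immediate. Plays with $\sim_C$-equivalent initial states have $\approx_C$-equivalent nodes, which gives item 1.

Consider a $(C,D)$-plan at the node of a play with initial state $\alpha$. The profiles witnessing its triples have disjoint domains, so they extend to a single $s\in\Delta^D$. The node of any play $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$ obeys the plan. Such a play exists by Definition 2.1, which gives item 2. If $\alpha\nVdash\mathsf H^D_C\chi$, then one such play falsifies $\chi$, which gives item 3. ∎

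**Lemma 4.4.** *If $\varphi_0$ has a certificate $S$, then it is satisfiable in a finite game with at most $3^{|\mathcal A||\Theta|}$ initial states.*

*Proof.* A *sharing* $\alpha$ assigns a share $\alpha(\tau,a)\in\mathbb Z_3$ to each triple $\tau=(E,F,\chi)\in\Theta$ and each agent $a\in E$. If $E\neq\varnothing$, the *key* $k_\alpha(\tau)$ is the sum of the shares of $\tau$. If $E=\varnothing$, then $\tau$ belongs either to all or to none of the sets $T_w$ for $w\in S$, and its key is $1$ or $0$ accordingly. Let $T(\alpha)$ be the set of triples with a nonzero key.

The initial states are the sharings $\alpha$ such that $T(\alpha)=T_w$ for some $w\in S$. Let $\alpha\sim_a\alpha'$ if agent $a$ has the same shares in both. The actions are the pairs in $\Theta\times\{1,2\}$ and one idle action. The outcomes are the nodes of $S$.

A complete profile $\delta$ *activates* $\tau=(E,F,\chi)$ at $\alpha$ if $F\ne\varnothing$ and $\delta(a)=(\tau,k_\alpha(\tau))$ for all $a\in F$. The activated triples form an $(\mathcal A,\mathcal A)$-plan at any node $w$ with $T_w=T(\alpha)$. Let $(\alpha,\delta,w)$ be a play if $T_w=T(\alpha)$ and $w$ obeys this plan. By item 2 of Definition 4.2, every pair $(\alpha,\delta)$ extends to a play. A variable is true at $(\alpha,\delta,w)$ if it belongs to $X_w$.

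**Claim.** *A triple $\tau=(C,D,\chi)\in\Theta$ belongs to $T(\alpha)$ iff, for some $s\in\Delta^D$, we have $\chi\in X_{w'}$ for all plays $(\alpha',\delta',w')$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$.*

*Proof of Claim.* $(\Rightarrow)$ The key of $\tau$ is constant on the $\sim_C$-class of $\alpha$. If $D=\varnothing$, apply item 3 of Definition 4.1. Otherwise, let every member of $D$ choose $(\tau,k_\alpha(\tau))$. This activates $\tau$ throughout the class.

$(\Leftarrow)$ Suppose that $\tau\notin T(\alpha)$, and choose $w\in S$ with $T_w=T(\alpha)$. Extend any $s\in\Delta^D$ to a complete profile $\delta'$ by idle actions. The triples $(E,F,\psi)$ with $E\subseteq C$ that $\delta'$ activates at $\alpha$ form a $(C,D)$-plan at $w$. By item 3 of Definition 4.2, it is obeyed by some $w'\in S$ with $w'\approx_Cw$ and $\chi\notin X_{w'}$.

For each triple $\sigma=(E,F,\psi)$ with $E\nsubseteq C$, we can set the key freely by changing the share of one agent in $E\setminus C$. If $\sigma\notin T_{w'}$, set it to $0$. Otherwise, choose a value in $\{1,2\}$ for which $\delta'$ does not activate $\sigma$. At most one of the two values is excluded.

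The resulting sharing $\alpha'$ satisfies $T(\alpha')=T_{w'}$ and $\alpha'\sim_C\alpha$. At $\alpha'$, profile $\delta'$ activates exactly the triples of the plan. Hence $(\alpha',\delta',w')$ is a play with $\chi\notin X_{w'}$. ⊠

By induction, a subformula of $\varphi_0$ holds at $(\alpha,\delta,w)$ iff it belongs to $X_w$. In the modal step, the induction hypothesis, Lemma 2.3, and the Claim show that an atom of the expansion is true iff its triple is in $T_w$. Item 2 of Definition 4.1 then applies.

Finally, each $w\in S$ occurs in a play: choose $\alpha$ with $T(\alpha)=T_w$ and let all agents be idle. Therefore, $\varphi_0$ is satisfiable. ∎

When $[4]$ concerns at most one agent, exponentially many nodes suffice.

**Lemma 4.5.** *Suppose that all subscripts of $[4]$ in $\varphi_0$ are subsets of a coalition $U$ with $|U|\le1$. If $\varphi_0$ has a certificate $S$, then it has one with at most $N^3$ nodes, where $N=2^{2m+|\Theta_0|}$.*

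*Proof.* Call $(X_w,T_w\cap\Theta_0)$ the *color* of $w$. There are at most $N$ colors. By (1), each triple $(E,F,\chi)\in\Theta\setminus\Theta_0$ has $E\subseteq U$ or $E=\mathcal A$.

Let $S_1\subseteq S$ contain one node of each color occurring in $S$. Extend it to a set $S_2$ that contains, from each $\approx_U$-class of $S$ meeting $S_1$, one node of each color occurring in that class. Let $S_3$ be the union of the $\approx_{\mathcal A}$-classes of $S$ that meet $S_2$. An $\approx_{\mathcal A}$-class has at most $N$ nodes, so $|S_3|\le N^3$.

Set $S_3$ satisfies items 1 and 4 of Definition 4.2. For items 2 and 3, let $w\in S_3$ and $w'\in S$ with $w'\approx_Cw$. It suffices to find $w''\in S_3$ with the color of $w'$ such that $w''\approx_Cw'$.

**Case I:** $C=\mathcal A$. Then $w'$ itself is in $S_3$.

**Case II:** $U\subseteq C\ne\mathcal A$. The $\approx_U$-class of $w$ contains $w'$ and meets $S_1$. Take $w''\in S_2$ in this class with the color of $w'$. A triple with first component $E\subseteq C$ is in $\Theta_0$ or has $E\subseteq U$. Hence $w''\approx_Cw'$.

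**Case III:** $U\nsubseteq C$. Then $C\ne\mathcal A$, and $U\cap C=\varnothing$ because $|U|\le 1$. A triple with first component $E\subseteq C$ is thus in $\Theta_0$ or has $E=\varnothing$. Take $w''\in S_1$ with the color of $w'$. ∎

**Theorem 4.6.** *Satisfiability for the full language is in 2EXPTIME. It is in EXPTIME if $[4]$ does not occur or if $\mathcal A$ is fixed. If $|\bigcup\mathcal C|\le1$, then $\mathrm{SAT}(\mathcal C)$ is in NEXPTIME.*

*Proof.* By Lemmas 4.3 and 4.4, it suffices to look for a certificate. For each $\approx_\varnothing$-class of nodes, repeatedly delete a node that violates item 2 or 3 of Definition 4.2 in the current set. No node of a certificate contained in the class is ever deleted. Thus, a certificate exists iff a node containing $\varphi_0$ survives in some class. The running time is $2^{O(m+|\Theta|)}$ times a polynomial in the input length. The first two statements follow from (2).

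For the last statement, guess the certificate of Lemma 4.5. It has exponentially many nodes, each of exponential size. A plan has at most $|\mathcal A|$ triples, so there are at most $(|\Theta|+1)^{|\mathcal A|}$ plans. Hence Definitions 4.1 and 4.2 can be checked in exponential time. ∎

## 5 Lower Bounds

We return to the three settings of Section 3 and first prove a converse of Lemma 3.3.

A *table graph* is a possibly infinite bipartite graph, with sides 1 and 2 and no isolated vertices, in which each vertex $\nu$ carries a total set of words $Y_\nu$. In Setting I, we require the graph to be a single edge.

A *witness* of a vertex $\nu$ is a pair $(\nu,y)$ with $y\in Y_\nu$. If $\beta$ is a witness of a vertex on side $j$, then its *shadows* are the pairs $(\beta,c)$ with $c\in U_j$. The *star* of $\nu$ consists of the edges incident to $\nu$ and the witnesses of $\nu$.

**Definition 5.1.** The game of a table graph has the edges, the witnesses, and the shadows as initial states. Indistinguishability is defined as follows.

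1. Agents outside $U_1\cup U_2$ distinguish all states.
2. For an agent in $U_1\cap U_2$, all edges and witnesses lie in one class.
3. In Settings II and III, agent $u_j$ divides the edges and witnesses into the stars of the vertices on side $j$ and singletons for the remaining witnesses.
4. A shadow $(\beta,c)$ forms its own class for agent $c$. For every other agent in $U_1\cup U_2$, it is added to the class of $\beta$.

There are two actions, $0$ and $1$, and one outcome. All triples are plays. Variable $z_a$ is true iff $a$ chooses $1$.

At an edge, $Q=\varnothing$. Variable $g_j$ is true there iff $Z\supseteq D_j(y)$ for some $y\in Y_\nu$, where $\nu$ is the endpoint on side $j$.

Let $\beta=(\nu,y)$ be a witness with $\nu$ on side $j$. At $\beta$ and its shadows, $Q=D_j(y)$ and $g_{3-j}$ is always true. At $\beta$, variable $g_j$ is false iff $Z\subsetneq Q$. At a shadow of $\beta$, it is false iff $Z\subseteq Q$.

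This game satisfies $\mathsf{Ctrl}$. Relation $\sim_{\mathcal A}$ is the identity because the agents $a_{j,i,b}$ distinguish all states.

**Lemma 5.2.** *Let $\nu$ be a vertex on side $j$. In Settings II and III, the star of $\nu$ is a $\sim_{U_j}$-class. In Setting I, the star together with the witnesses of the other vertex is a $\sim_{U_j}$-class.*

*Proof.* For edges and witnesses, this follows from items 2 and 3. It remains to exclude the shadows. A shadow $(\beta,c)$ with $c\in U_j$ is separated from the star by agent $c$. Any other shadow arises in Setting II or III from a witness $\beta$ of a vertex on side $3-j$. It lies in the $\sim_{u_j}$-class of $\beta$, which is disjoint from the star of $\nu$. ∎

**Lemma 5.3.** *If $\beta=(\nu,y)$ is a witness and $\nu$ is on side $j$, then all plays at $\beta$ satisfy $\mathsf{Call}_j$.*

*Proof.* Let $Q=D_j(y)$, and suppose that all members of $Q$ choose $1$. Then $g_j$ holds at the edges incident to $\nu$. It holds at each witness $(\nu,y')$ because $|Z|\ge|Q|=|D_j(y')|$. It always holds at witnesses on the other side. By Lemma 5.2,
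$$\beta\Vdash\mathsf H^Q_{U_j}g_j.\tag{3}$$

Next, $\beta\Vdash\mathsf H^F_{\mathcal A}g_j$ iff $F$ is not a proper subset of $Q$. Indeed, the members of $F$ can all choose $1$, and the other agents can all choose $0$. The minimal such coalitions $F$ are therefore $Q$ and the singletons $\{a\}$ with $a\notin Q$. Variable $g_j$ is false at the *zero play* at $\beta$, where every agent chooses $0$.

**Settings I and II.** If $U_j=\{c\}$, then $\mathsf H^Q_\varnothing g_j$ fails because of the shadow $(\beta,c)$. If $U_j=\varnothing$, it has no proper subsets. In both cases, (1) and (3) show that the zero play satisfies $[3]^Q_{U_j}\neg g_j$. This gives the first conjunct of $\mathsf{Call}_j$.

For $a\notin Q$, we have already seen that $\beta\Vdash\mathsf H^a_{\mathcal A}g_j$. At an edge incident to $\nu$, goal $g_j$ needs at least $n+\ell\ge2$ volunteers. Hence $\beta\nVdash\mathsf H^a_{U_j}g_j$.

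**Setting III.** For $v=u_{3-j}$, the $\sim_v$-class of $\beta$ consists of $\beta$ and its shadows. This gives (a). The $\sim_C$-class of $\beta$ is $\{\beta\}$, which gives (b). For $c\in U_j$, the $\sim_{C-c}$-class is $\{\beta,(\beta,c)\}$, which gives (c).

For (d), consider the zero play. Formula $[3]^D_C\neg g_j$ could hold there only if $D=Q$ or $D=\{a\}$ with $a\notin Q$. It fails for $D=Q$ by (3), since $U_j\subsetneq C$. If an agent $a\notin Q$ chooses $1$, then $g_j$ holds at both $\beta$ and $(\beta,u_j)$. Thus $\beta\Vdash\mathsf H^a_{C-u_j}g_j$, and the formula fails for $D=\{a\}$ as well. ∎

**Lemma 5.4.** *Let an edge have endpoints $\nu_1$ and $\nu_2$ on sides 1 and 2. If $Y_{\nu_1}\times Y_{\nu_2}\subseteq R$, then the edge satisfies $\mathsf{Edge}(R)$.*

*Proof.* For $\mathsf{Store}_j$, take any complete profile $\delta$. By totality, some $y\in Y_{\nu_j}$ has address $\delta(a_{j,1,1})\dots\delta(a_{j,n,1})$. The play at $(\nu_j,y)$ with profile $\delta$ satisfies $\mathsf{Word}_j$, and it satisfies $\mathsf{Call}_j$ by Lemma 5.3. Its initial state is $\sim_{U_j}$-equivalent to the edge by Lemma 5.2.

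Now suppose that a play at the edge satisfies the premise of $\mathsf{Link}(R)$. Then $Z\supseteq D_1(y)\cup D_2(y')$ for some $y\in Y_{\nu_1}$ and $y'\in Y_{\nu_2}$. Each pair $\{a_{j,i,0},a_{j,i,1}\}$ therefore has exactly one volunteer, and the variables $z_{j,i,1}$ spell $y$ and $y'$. Since $(y,y')\in R$, the conclusion holds. ∎

We next let two coalitions exchange the configurations of a machine. A *ring machine* has an alphabet $\Gamma=\{0,1\}^k$, a set of forbidden symbols, and two rules $f_0,f_1:\Gamma^3\to\Gamma$. A configuration is a function $\kappa:\mathbb Z_{2^n}\to\Gamma$. Rule $f_r$ changes it to
$$f_r(\kappa)(x)=f_r(\kappa(x-1),\kappa(x),\kappa(x+1)).$$
The initial configuration $\kappa_0$ is a given string padded with a blank symbol. Players 1 and 2 take turns choosing a rule, starting with Player 1. Player 1 wins if no forbidden symbol ever appears.

Work in Setting II or III with $\ell=3k$, and identify addresses with elements of $\mathbb Z_{2^n}$. We store $\kappa$ as its set of windows,
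$$W(\kappa)=\{(x,\kappa(x-1),\kappa(x),\kappa(x+1))\mid x\in\mathbb Z_{2^n}\}.$$
The only total subset of $W(\kappa)$ is $W(\kappa)$ itself.

Let relation $R_0$ say that its first argument belongs to $W(\kappa_0)$. For $j\in\{1,2\}$ and $r\in\{0,1\}$, write argument $j$ as $(x,\gamma_{-1},\gamma_0,\gamma_1)$ and argument $3-j$ as $(x',\gamma'_{-1},\gamma'_0,\gamma'_1)$. Relation $R_{j,r}$ says that $\gamma_0$ is not forbidden and that, for each $d\in\{-1,0,1\}$,
$$x=x'+d\quad\text{implies}\quad\gamma'_d=f_r(\gamma_{-1},\gamma_0,\gamma_1).$$
For a fixed machine, these relations have propositional formulae of length polynomial in $n$ and the length of the initial string. Using new variables $e_1,e_2$, define
$$\begin{aligned}
\mathsf{Move}_{j,r}={}&\overline{\mathsf K}_{U_j}\big(e_{3-j}\wedge\mathsf{Edge}(R_{j,r})\big),\\
\Lambda={}&e_1\wedge\mathsf{Edge}(R_0)\wedge\mathsf K_\varnothing(e_1\to\mathsf{Move}_{1,0}\vee\mathsf{Move}_{1,1})\\
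&\wedge\mathsf K_\varnothing(e_2\to\mathsf{Move}_{2,0}\wedge\mathsf{Move}_{2,1}).
\end{aligned}$$

**Lemma 5.5.** *Formula $\Lambda$ is satisfiable iff Player 1 has a winning strategy. If $f_0=f_1$ and the run from $\kappa_0$ has $M$ distinct configurations, then each game satisfying $\Lambda$ has at least $M/2$ initial states.*

*Proof.* $(\Rightarrow)$ Fix a game satisfying $\Lambda$. A play with initial state $\alpha$ *represents* position $(\kappa,j)$ if it satisfies $e_j$ and $Y_j(\alpha)=W(\kappa)$. By Lemma 3.3, a play satisfying $\Lambda$ represents $(\kappa_0,1)$.

**Claim.** *If a play represents $(\kappa,j)$ and satisfies $\mathsf{Move}_{j,r}$, then $\kappa$ has no forbidden symbol and some play represents $(f_r(\kappa),3-j)$.*

*Proof of Claim.* Formula $\mathsf{Move}_{j,r}$ gives a play that satisfies $e_{3-j}\wedge\mathsf{Edge}(R_{j,r})$ and has a $\sim_{U_j}$-equivalent initial state $\alpha'$. Thus $Y_j(\alpha')=W(\kappa)$. By Lemma 3.3, set $Y_{3-j}(\alpha')$ is total, and each of its words is related by $R_{j,r}$ to every window of $\kappa$. In particular, $\kappa$ has no forbidden symbol.

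Consider a word of $Y_{3-j}(\alpha')$ with address $x'$. The windows of $\kappa$ at $x'-1$, $x'$, and $x'+1$ force it to be the window of $f_r(\kappa)$ at $x'$. By totality, $Y_{3-j}(\alpha')=W(f_r(\kappa))$. ⊠

By the Claim and the last two conjuncts of $\Lambda$, no represented position has a forbidden symbol. Moreover, a represented position of Player 1 has a represented successor, and both successors of a represented position of Player 2 are represented. Player 1 wins by staying among the represented positions.

If $f_0=f_1$, then every configuration of the run is represented. An initial state accounts for at most two configurations, one for each $j$. This gives the bound $M/2$.

$(\Leftarrow)$ Consider the tree of finite histories consistent with a winning strategy. Put a history ending in position $(\kappa,j)$ on side $j$ and give it the table $W(\kappa)$. Add a parent of the root on side 2, with any total table. In the game of this table graph, let $e_j$ hold exactly at the edges whose child endpoint is on side $j$.

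By Lemma 5.4, the top edge satisfies $e_1\wedge\mathsf{Edge}(R_0)$. Consider an edge whose child endpoint $\nu$ ends in $(\kappa,j)$, and let $\nu'$ be a child of $\nu$ obtained by rule $f_r$. Since the strategy is winning, $\kappa$ has no forbidden symbol. Hence edge $\nu\nu'$ satisfies $e_{3-j}\wedge\mathsf{Edge}(R_{j,r})$ by Lemma 5.4. Both edges lie in the star of $\nu$, so the first satisfies $\mathsf{Move}_{j,r}$. Such a child exists for one value of $r$ if $j=1$, and for both values if $j=2$. Therefore, the top edge satisfies $\Lambda$. ∎

The main theorem uses two classical facts.

- Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME (Chandra, Kozen, and Stockmeyer 1981).
- For some finite set of tiles with horizontal and vertical compatibility relations, the following problem is NEXPTIME-hard: given $t$ in unary and a string of tiles, decide whether the $2^t\times2^t$ torus has a tiling whose bottom row starts with that string (Börger, Grädel, and Gurevich 1997, Section 6.1).

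**Theorem 5.6.** *Under polynomial-time reductions, $\mathrm{SAT}(\mathcal C)$ is*

1. *EXPTIME-complete if $\mathcal C=\varnothing$,*
2. *NEXPTIME-complete if $\mathcal C\ne\varnothing$ and $|\bigcup\mathcal C|\le1$,*
3. *2EXPTIME-complete if $|\bigcup\mathcal C|\ge2$.*

*The lower bounds hold without modalities $[1]$, $[2]$, and $[3]$, and also over deterministic games with two actions.*

*Proof.* The upper bounds are Theorem 4.6. In each reduction, $\mathcal A$ consists of $\bigcup\mathcal C$, the agents of $U_1\cup U_2$, and the new agents $a_{j,i,b}$.

*Item 3.* Family $\mathcal C$ contains two distinct singletons or a coalition with at least two members. Thus, Setting II or III is available.

Take a one-tape alternating Turing machine that uses at most $2^n$ cells, where $n$ is polynomial in the input length. We may assume that all its branches halt, that existential and universal steps alternate starting with an existential one, and that each step offers two possibly equal moves. Let a symbol record a tape letter and, if the head is present, the control state. Let $f_r$ perform move $r$ and leave halted configurations unchanged. Forbid the symbols that contain a rejecting state. Then Player 1 has a winning strategy iff the machine accepts. Formula $\Lambda$ can be written in polynomial time, and Lemma 5.5 applies.

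*Item 1.* Apply the same reduction in Setting II to an alternating machine with polynomial space. Now $n$ and $|\mathcal A|$ are logarithmic in the input length. Replace each occurrence of $[4]_{u_j}\neg g_j$ by its definition through $\mathsf B$. That definition has length $2^{O(|\mathcal A|)}$, which is polynomial.

*Item 2.* Use Setting I with any $C\in\mathcal C$. Let addresses encode cells of the torus and let contents encode tiles. Let relation $R$ require that

- both contents are tiles, and they agree with the given string wherever it applies,
- equal cells have equal tiles,
- the tiles are compatible whenever the second cell is the right or the upper neighbor of the first.

Two total sets satisfy $Y_1\times Y_2\subseteq R$ iff both are the graph of the same correct tiling. By Lemmas 3.3 and 5.4, formula $\mathsf{Edge}(R)$ is satisfiable iff a tiling exists. This formula can be written in polynomial time.

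In all three reductions, a satisfiable formula holds in a game from Definition 5.1. Such a game is deterministic and has two actions. ∎

By Lemmas 4.3 and 4.4 and the bounds (2), a satisfiable formula has a game with at most doubly exponentially many initial states. Exponentially many suffice without $[4]$. The last theorem shows that the second exponential is necessary.

**Theorem 5.7.** *For each $n\ge2$, there is a satisfiable formula $\Lambda_n$ over $4n+O(1)$ agents, of length polynomial in $n$, whose only subformulae starting with $[4]$ are $[4]_{u_1}\neg g_1$ and $[4]_{u_2}\neg g_2$, such that*

1. *each game satisfying $\Lambda_n$ has at least $2^{2^n-2}$ initial states,*
2. *each satisfiable formula over the same agents that entails $\Lambda_n$ and does not use $[4]$ has $\Omega(2^n/n^2)$ distinct subformulae, even if it uses additional variables.*

*Proof.* Take a ring machine with $f_0=f_1$ and no forbidden symbols. Let it simulate a Turing machine that keeps a marker in cell $0$ and repeatedly increments a binary counter in the other cells. Its run has at least $2^{2^n-1}$ distinct configurations. Let $\Lambda_n$ be the formula $\Lambda$ for this machine in Setting II. Lemma 5.5 gives satisfiability and item 1.

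Suppose that a formula as in item 2 has $m$ distinct subformulae. By Lemmas 4.3 and 4.4 and the bounds (2), it is satisfiable in a game with at most $3^{m|\mathcal A|(2|\mathcal A|+1)}$ initial states. That game also satisfies $\Lambda_n$. Hence
$$m\,|\mathcal A|\,(2|\mathcal A|+1)\log_2 3\ge2^n-2,$$
and $m=\Omega(2^n/n^2)$. ∎

## 6 Conclusion

We classified the cost of the four minimality conditions proposed for the duty to warn, for finite sets of agents given as part of the input. The three conditions that name the coalition to be warned leave satisfiability EXPTIME-complete. The condition that leaves it unnamed makes the problem NEXPTIME-complete when at most one agent can be blamed in this way, and 2EXPTIME-complete as soon as two can. We have not considered infinite sets of agents, for which the disjunction defining $[4]$ is no longer a formula.
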